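\documentclass[3p,times]{elsarticle}

\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{exa}[thm]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Tan}{Tan}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\begin{frontmatter}

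\title{Eigenvalue embedding of generic undamped piezoelectric systems with no-spillover and prescribed connectivity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper asks how many finite eigenpairs of an undamped piezoelectric system can be kept by an update that moves an eigenvalue and respects the sparsity pattern of the model. The structural mass matrix is assumed positive definite and the dielectric matrix nonsingular. For a fixed mass matrix and a generic stiffness matrix with any connected pattern, we prove that any $k$ eigenvectors impose exactly as many independent conditions on the update as the responses to $k$ generic static loads. This gives the exact number, which depends only on the pattern and on which unknowns are massless. When the mass matrix is updated too, we prove that, generically, an update which keeps $\rho-1$ finite eigenpairs keeps all of them. Here $\rho$ is the largest number of admissible mass and stiffness entries in one row. This bound is sharp, and it holds for every indecomposable model after a generic, arbitrarily small change of the diagonal of its structural stiffness matrix.
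\end{abstract}

\end{frontmatter}

\section{Introduction}

Piezoelectric materials couple strain to the electric field, and for this reason they are widely used to sense and to control vibration. A finite element model of a piezoelectric structure has $n_u\geq 1$ displacements and $n_\phi\geq 0$ electric potentials as unknowns, and the potentials carry no inertia \cite{Tzou}. Without damping, its free vibrations are described by the eigenvalue problem
\begin{equation}\label{eq-P}
P(\lambda)x:=(\lambda M+K)x=0,\qquad
M=\begin{bmatrix}M_u&0\\0&0\end{bmatrix},\quad
K=\begin{bmatrix}K_u&K_{u\phi}\\K_{u\phi}^T&K_\phi\end{bmatrix},
\end{equation}
where $M$ and $K$ are real symmetric of order $n=n_u+n_\phi$. The blocks $M_u$, $K_u$, $K_{u\phi}$ and $K_\phi$ are the structural mass, structural stiffness, coupling and dielectric matrices. We assume that $M_u$ is positive definite and $K_\phi$ is nonsingular. Then there are $n_u$ finite eigenvalues, all real.

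Eigenvalue embedding corrects a model so that a few of its eigenvalues take new values. The correction has no spillover if all the other eigenpairs stay as they were. Symmetric corrections of this kind are known for second order systems \cite{Carvalho,ChuLinXu,ChuChuLin} and for pencils with various symmetries \cite{Adhikari}. Zhao \cite{Zhao} constructed a parametric family of them for the system (\ref{eq-P}), whose mass matrix is singular. These corrections have low rank, but they are in general full matrices, so the updated model couples unknowns which share no element. Other methods keep the connectivity and fit measured eigenpairs \cite{Kabe,Dong}, but they do not control the remaining eigenpairs.

In this paper, we ask to what extent the two requirements are compatible. Let $G$ be a graph on $V=V_u\cup V_\phi$, the union of the mechanical and the electric unknowns, and let $G_M$ be a graph on $V_u$. Let $\cL(G)$ be the space of real symmetric matrices whose off-diagonal entries vanish outside the edges of $G$, and define $\cL(G_M)$ likewise. The connectivity-preserving eigenvalue embedding problem (CEEP) is the following.

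\medskip
{\bf CEEP}: Given a system (\ref{eq-P}) with $M_u\in\cL(G_M)$ and $K\in\cL(G)$, and $k<n_u$ of its finite eigenpairs, find a system $\lambda\widetilde M+\widetilde K$ of the same form, with $\widetilde M_u\in\cL(G_M)$ and $\widetilde K\in\cL(G)$, which has these $k$ eigenpairs and a different spectrum.
\medskip

Replacing $p$ eigenvalues with no spillover requires $k=n_u-p$. An eigenvector always includes its electric components. The eigenvectors at infinity are kept automatically.

We prove two results. The first allows both $M$ and $K$ to change. Let $\rho$ be the largest number of admissible entries of $M$ and $K$ together in one row. For a generic model, an update which keeps $\rho-1$ finite eigenpairs keeps all of them (Theorem \ref{thm-joint}). Little genericity is needed: it suffices to add generic, arbitrarily small grounded springs to any indecomposable model. On meshes of bounded degree, such a model therefore spills over into all but a bounded number of modes, however fine the mesh is.

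The second is our main result. It gives the exact answer when $M$ is fixed, $G$ is connected and $K$ is generic in $\cL(G)$, with all three blocks of $K$ updated. The updates which keep $k$ eigenpairs form a space of the same dimension as the updates which keep the responses to $k$ generic static loads (Theorem \ref{thm-main}). Consequently the CEEP with fixed mass is solvable if and only if $k$ is at most a number $\kappa$ which depends only on $G$ and $V_\phi$ (Theorem \ref{thm-solve}). If every electric unknown has at least $k$ mechanical neighbours, the dimension is the number of independent self-stresses of a generic bar framework on $G$ in $\R^{k-1}$ (Theorem \ref{thm-rigid}). In general the massless unknowns change the answer, by an amount that can be arbitrarily large (Example \ref{exa-sub}).

The closest earlier results known to us concern special patterns or a single eigenvector. It is classical that two eigenpairs generically determine a symmetric tridiagonal matrix \cite{Gladwell,Parlett}. Di Rocco, Sturmfels and Sverrisd\'ottir \cite{DiRocco} express the dimension of the set of eigenvectors of a linear space of matrices through a rank evaluated at a general eigenvector. Our task is to evaluate such a rank at $k$ eigenvectors of one matrix. The difficulty is that these vectors are not generic: they depend only on the entries of a sparse matrix, which may be far fewer than their $nk$ components.

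The rest of the paper has two sections. Section 2 contains the theorems, their proofs and an algorithm. Section 3 works out three examples.

\section{Eigenvalue embedding with no-spillover and prescribed connectivity}

Throughout, $\cL=\cL(G)$ and $N=\dim\cL$. A statement holds for a \emph{generic} point of a vector space if it holds outside the zero set of a nonzero polynomial. In particular, a statement about generic $K\in\cL$ covers both positive and negative definite $K_\phi$. Put
\begin{equation}\label{eq-W}
W=W(K)=\begin{bmatrix}I\\-K_\phi^{-1}K_{u\phi}^T\end{bmatrix},\qquad
\widehat K=W^TKW=K_u-K_{u\phi}K_\phi^{-1}K_{u\phi}^T.
\end{equation}
The finite eigenpairs of $P(\lambda)$ are the pairs $(\lambda,Wy)$ with $(\lambda M_u+\widehat K)y=0$ and $y\neq0$. A pair of symmetric matrices is \emph{indecomposable} if no permutation of the indices makes both block diagonal with the same two nonempty blocks. The system (\ref{eq-P}) is indecomposable if $(M_u,\widehat K)$ is.

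The first lemma is a form of Friedland's finiteness theorem for inverse eigenvalue problems \cite{Friedland}.

\begin{lem}\label{lem-finite}
Let $M_0$ be real positive definite of order $h$, let $C$ be a complex matrix and let $D$ be a complex diagonal matrix. If $C$ and the coefficients of $\det(\lambda M_0+C+D)$ stay bounded, then $D$ stays bounded. In particular, $C$ and this polynomial determine $D$ up to finitely many choices.
\end{lem}

\begin{proof}
Suppose that $\|D\|\to\infty$ along a sequence. Replace $\lambda$ by $\|D\|\lambda$, divide the matrix by $\|D\|$ and pass to a subsequence. In the limit we obtain a diagonal $D_0\neq0$ with $\det(\lambda M_0+D_0)=\lambda^h\det M_0$. Let $D_0$ have $m\geq1$ nonzero entries. The coefficient of $\lambda^{h-m}$ on the left is their product times the complementary principal minor of $M_0$. It is not zero, a contradiction. The last statement holds because a bounded complex affine algebraic set is finite.
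\end{proof}

\begin{lem}\label{lem-mono}
Let $M_0$ be as above, let $C$ be real symmetric, and let $(M_0,C)$ be indecomposable. Then every permutation of the roots of $f=\det(\lambda M_0+C+D)$ is produced by moving $D=\diag(d_1,\ldots,d_h)$ along a loop in $\C^h$ on which the roots stay simple.
\end{lem}

\begin{proof}
We first show that $f$ is irreducible in $\C[\lambda,d_1,\ldots,d_h]$. Let $f=f_1f_2$. Each $d_v$ occurs in exactly one factor. The coefficient of $d_1\cdots d_h$ in $f$ is $1$, so a factor containing no $d_v$ is constant. Suppose that $d_a$ occurs in $f_1$ and $d_b$ in $f_2$, and write $\lambda M_0+C=(p_{vw})$. The coefficient of $\prod_{v\neq a,b}d_v$ in $f$ is
$$(d_a+p_{aa})(d_b+p_{bb})-p_{ab}^2.$$
It is the product of a factor free of $d_b$ and a factor free of $d_a$, which forces $p_{ab}=0$. This holds for all such $a,b$, contrary to indecomposability. Hence $f$ is irreducible, and the group of permutations produced by loops is transitive.

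By Lemma \ref{lem-finite}, the $D$ for which $f$ has a multiple root lie on a hypersurface, and those for which $f$ has at most $h-2$ distinct roots form a set of codimension at least two. The fundamental group of the complement of a hypersurface in $\C^h$ is generated by conjugates of small loops around general points of the hypersurface. At such a point at most two roots meet, so the loop gives a transposition or the identity. A transitive group generated by transpositions is the full symmetric group.
\end{proof}

We shall consider three families of systems.
\begin{itemize}
\item[(F1)] An indecomposable system is given, and $K_u$ is replaced by $K_u+D$ with $D$ diagonal (grounded springs).
\item[(F2)] An indecomposable system with $\widehat K$ positive definite is given, and $M_u$ is replaced by a positive definite $M_u+D$ with $D$ diagonal (point masses).
\item[(F3)] The matrix $M_u$ is given, $G$ is connected, and $K$ ranges over $\cL$.
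\end{itemize}

\begin{lem}\label{lem-uniform}
Let $\Psi$ be a matrix each row of which is a polynomial function of one of the finite eigenpairs $(\lambda_i,x_i)$, homogeneous in $x_i$. In each of the families {\rm(F1)--(F3)}, a generic member has simple finite eigenvalues, and the rank of $\Psi$ is the same for all generic members and all numberings of their eigenpairs.
\end{lem}

\begin{proof}
Let $\Omega$ be the set of complex parameters for which $M_u$ and $K_\phi$ are nonsingular and the finite eigenvalues are simple. Let $\widetilde\Omega\to\Omega$ be the covering whose points are parameters together with a numbering of the eigenvalues. We claim that $\widetilde\Omega$ is nonempty and connected. For (F1) this is Lemma \ref{lem-mono}. For (F2), apply that lemma to $\det(\mu\widehat K+M_u+D)$ with $\mu=1/\lambda$. For (F3), let $K_0$ be the identity plus the Laplacian of $G$. All entries of $K_0^{-1}$ are positive, and $\widehat K_0^{-1}$ is a principal submatrix of it. Thus $(M_u,\widehat K_0)$ is indecomposable, and (F3) contains a family (F1), whose loops give all permutations.

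So $\widetilde\Omega$ is a smooth irreducible variety. The points where the rank of $\Psi$ is not maximal form an algebraic subset of smaller dimension. Its image in $\Omega$ lies in a hypersurface.
\end{proof}

We can now treat the simultaneous update of $M$ and $K$. The number of admissible entries in row $v$ of the two matrices is
\begin{equation}\label{eq-rho}
\rho_v=\begin{cases}2+\deg_Gv+\deg_{G_M}v,&v\in V_u,\\ 1+\deg_Gv,&v\in V_\phi,\end{cases}
\qquad\text{and}\qquad \rho=\max_v\rho_v.
\end{equation}
The proof below is the uniform position argument of Harris \cite{Harris}. Emmrich \cite{Emmrich} used a large Galois group in a similar way to show that the minors of an eigenvector matrix do not vanish.

\begin{thm}\label{thm-joint}
Let $P(\lambda)$ be a generic member of one of the families {\rm(F1)--(F3)}, with $M_u\in\cL(G_M)$ and $K\in\cL(G)$. Let $\widetilde M=\diag(\widetilde M_u,0)$ with $\widetilde M_u\in\cL(G_M)$, and let $\widetilde K\in\cL(G)$. If $(\lambda_i\widetilde M+\widetilde K)x_i=0$ holds for $\rho-1$ of the finite eigenpairs of $P(\lambda)$, then it holds for all of them. In particular, the CEEP has no solution when $k\geq\rho-1$.
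\end{thm}

\begin{proof}
Fix $v$. The admissible $v$th rows $r(\lambda)$ of a pencil form a space of dimension $\rho_v$. On it, define the linear functionals $\ell_i(r)=r(\lambda_i)x_i$ for $i=1,\ldots,n_u$. They all vanish on the $v$th row of $P(\lambda)$, which is not zero. So their span has dimension at most $\rho_v-1$.

By Lemma \ref{lem-uniform}, any $j$ of the $\ell_i$ span a space whose dimension $c_j$ depends only on $j$. If $c_{j+1}=c_j$, then any $j$ of them span all the others. Hence $c_j$ increases by one at each step until it reaches its final value, and any $\rho_v-1$ of the $\ell_i$ span all of them. Apply this to each row of $\lambda\widetilde M+\widetilde K$.
\end{proof}

From now on $M$ is fixed. Let $X=[x_1,\ldots,x_k]$ hold the eigenvectors to be kept. The update $\widetilde K=K+B$ keeps the connectivity and these eigenpairs if and only if $B$ belongs to
\begin{equation}\label{eq-S}
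\cS(X)=\{B\in\cL: BX=0\}.
\end{equation}
We use this notation for every $X\in\R^{n\times k}$, and define
\begin{equation}\label{eq-sk}
s_k=\min\left\{\dim\cS(W(K)Y):\ K\in\cL,\ \det K_\phi\neq0,\ Y\in\R^{n_u\times k}\right\}.
\end{equation}
The minimum is attained for generic $(K,Y)$. With $Y=\widehat K^{-1}F$, the columns of $WY=K^{-1}\left[\begin{smallmatrix}F\\0\end{smallmatrix}\right]$ are the static responses to the mechanical loads $F$. The number $s_k$ involves no eigenvalue problem and depends only on $G$ and $V_\phi$.

To compare $\dim\cS(X)$ with $s_k$, we must study updated pencils whose dielectric block is singular. We call a vector \emph{electric} if it vanishes on $V_u$, and we identify the electric vectors with $\R^{n_\phi}$. For $A\in\cL$, let $R(A)=[A_{u\phi}^T\ \ A_\phi]$ be its electric rows, so that $z^TA=z^TR(A)$ for electric $z$. Put
$$\cR=R(\cL),\qquad N_\phi=\dim\cR,\qquad N_u=N-N_\phi,\qquad \cZ(R)=\{z\in\R^{n_\phi}:z^TR=0\}.$$
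Let $\cI$ be the set of real triples $(A,\Lambda,X)$ such that $A\in\cL$, $\Lambda=\diag(\lambda_1,\ldots,\lambda_k)$ has distinct diagonal entries, and
$$AX+MX\Lambda=0,\qquad x_i^TMx_i=1\quad(i=1,\ldots,k).$$
Here $A_\phi$, and even the pencil $\lambda M+A$, may be singular.

Dimensions of real sets are semialgebraic dimensions, and we use the following standard facts \cite{BCR}. A semialgebraic map on a semialgebraic manifold is smooth and of locally constant rank on a dense open set. Its image has dimension at least its rank at any point. A semialgebraic set which maps into a set of dimension $a$, with fibres of dimension at most $b$, has dimension at most $a+b$.

\begin{lem}\label{lem-dim}
{\rm(a)} For every $R\in\cR$, the triples in $\cI$ with $R(A)=R$ form a set of dimension at most $N_u+k\dim\cZ(R)$.

{\rm(b)} Let $G$ be connected. The triples in $\cI$ for which $A_\phi$ is nonsingular and $\dim\ker(\lambda_iM+A)\geq2$ for some $i$ form a set of dimension at most $N-1$.
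\end{lem}

\begin{proof}
(a) Let $d=\dim\cZ(R)$. Let $\mathcal H$ be the projection of $\ker R\subset\R^n$ to the mechanical coordinates, and let $h=\dim\mathcal H$. If $x\in\ker R$ and $z$ is electric, then $z^TAx=z^TMx=0$. So $A$ and $M$ induce symmetric forms $A_0$ and $M_0$ on $\mathcal H$, and $M_0$ is positive definite. Choose $h$ of the mechanical coordinates which form a coordinate system on $\mathcal H$. In this system, changing the corresponding diagonal entries of $A$ adds the same amounts to the diagonal of $A_0$.

A vector in $\ker(\lambda_iM+A)$ lies in $\ker R$, and its mechanical part lies in $\ker(\lambda_iM_0+A_0)$. If that part is zero, the vector lies in $\cZ(R)$. Hence
\begin{equation}\label{eq-ker}
\dim\ker(\lambda_iM+A)\leq m_i+d,
\end{equation}
where $m_i\geq1$ is the multiplicity of $\lambda_i$ as a root of $\det(\lambda M_0+A_0)$. Fix $m_1,\ldots,m_k$ and write
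\begin{equation}\label{eq-g}
\det(\lambda M_0+A_0)=\det(M_0)\,g(\lambda)\prod_{i=1}^k(\lambda-\lambda_i)^{m_i},
\end{equation}
with $g$ monic of degree $h-\sum m_i$. By Lemma \ref{lem-finite}, the $h$ chosen diagonal entries are determined, up to finitely many choices, by $\Lambda$, $g$ and the other $N_u-h$ entries of the mechanical block. So $(A,\Lambda)$ ranges over a set of dimension at most $N_u-\sum(m_i-1)$. By (\ref{eq-ker}), each normalized $x_i$ adds at most $m_i+d-1$. This proves (a).

(b) Now $d=0$, $h=n_u$, $M_0=M_u$ and $A_0=\widehat A$. Fix $m_1,\ldots,m_k\geq1$ with, say, $m_1\geq2$. Let $\Gamma$ be the variety of \emph{complex} pairs $(A,\Lambda)$ such that $A$ is symmetric with the pattern $G$, $A_\phi$ is nonsingular, the $\lambda_i$ are distinct, and $\dim\ker(\lambda_iM+A)\geq m_i$ for all $i$. It suffices to show that
$$\dim\Gamma<\nu:=N-\sum_i(m_i-1).$$

Let $A^\circ$ be the list of admissible entries of $A$ other than its mechanical diagonal. With $g$ as in (\ref{eq-g}), put $\psi(A,\Lambda)=(A^\circ,\Lambda,g)$. The target of $\psi$ is the set of all such triples with $A_\phi$ nonsingular and the $\lambda_i$ distinct. It is a connected complex manifold of dimension $\nu$. By Lemma \ref{lem-finite}, $\psi$ is proper and has finite fibres, so $\dim\Gamma\leq\nu$.

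Suppose that $\Gamma$ has an irreducible component $\Gamma_0$ of dimension $\nu$. A holomorphic map with finite fibres from an analytic set of pure dimension $\nu$ to a complex manifold of dimension $\nu$ is open \cite{GR}. Thus $\psi|_{\Gamma_0}$ is open. Being proper, it is also closed, and so it is onto.

Take a point of the target with all off-diagonal entries zero, $A_\phi=I$, $\lambda_1=0$ and $g(0)\neq0$. Let $(A_*,\Lambda)\in\Gamma_0$ lie over it. Then $A_*$ is diagonal. Its nullity is at least $m_1$ by the definition of $\Gamma$, and at most $m_1$ by (\ref{eq-g}). Choose two vertices at which its diagonal vanishes, and join them by a path in $G$. Change the point of the target by putting a small $\varepsilon\neq0$ on each edge of this path. By openness, some $(A,\Lambda)\in\Gamma_0$ with $A$ close to $A_*$ lies over the new point.

This $A$ is the direct sum of two matrices. The first is tridiagonal with nonzero off-diagonal entries, so its nullity is at most one. The second is diagonal with at most $m_1-2$ zero entries. Hence $\dim\ker A\leq m_1-1$. Since $\lambda_1=0$, this contradicts $(A,\Lambda)\in\Gamma$.
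\end{proof}

We are now in a position to prove the main result. The idea of differentiating $BX=0$ and testing against infinitesimal motions comes from the theory of stress matrices of generic frameworks \cite{Connelly,GHT}. Here $X$ is not generic, and Lemma \ref{lem-dim} takes the place of genericity.

\begin{thm}\label{thm-main}
Let $G$ be connected, let $M_u$ be any positive definite matrix, and let $1\leq k\leq n_u$. For generic $K\in\cL(G)$, and for eigenvectors $X=[x_1,\ldots,x_k]$ of any $k$ distinct finite eigenvalues of $P(\lambda)$,
\begin{equation}\label{eq-main}
\dim\cS(X)=s_k.
\end{equation}
\end{thm}

\begin{proof}
By Lemma \ref{lem-uniform}, $\dim\cS(X)$ has one value $\sigma$ for all generic $K$ and all choices of the $k$ eigenvalues. Since $X$ has the form $WY$, we have $\sigma\geq s_k$. To prove $\sigma\leq s_k$, we show that a basis of $\cS(X)$ can be continued to all nearby static responses.

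Let $\mathcal O\subset\cL$ be a small open ball of generic matrices with $K_\phi$ positive definite. On $\mathcal O$, let $\Lambda=\Lambda(K)$ hold the $k$ largest finite eigenvalues, and let $X=X(K)$ hold smoothly chosen eigenvectors with $X^TMX=I$. The set
$$\cE=\{(K,B):K\in\mathcal O,\ B\in\cS(X(K))\}$$
is a vector bundle over $\mathcal O$, of total dimension $N+\sigma$. We write $\langle Q,Q'\rangle=\tr(Q^TQ')$. For a subspace $\mathcal V$ of vectors, $\mathcal V^k$ is the space of matrices with $k$ columns in $\mathcal V$.

\medskip
\emph{Step 1. A self-adjoint operator attached to $(K,B)\in\cE$.} Put
$$\cU=\{XS:S\in\R^{k\times k}\},\qquad \cQ=\{Q\in\R^{n\times k}:X^TMQ=0\},\qquad \cP Q=KQ+MQ\Lambda.$$
Then $\R^{n\times k}=\cU\oplus\cQ$, the operator $\cP$ is symmetric, and $\cP\cQ$ is orthogonal to $\cU$. Complete $X$ to an $M$-orthonormal set of finite eigenvectors. The $i$th column of $Q\in\cQ$ has the form $q=\sum_{l>k}c_lx_l+z$ with $z$ electric, and
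$$q^TP(\lambda_i)q=\sum_{l>k}(\lambda_i-\lambda_l)c_l^2+z^TK_\phi z.$$
Therefore $[Q,Q']:=\langle Q,\cP Q'\rangle$ is an inner product on $\cQ$. Define
$$\cF=\{Q\in\cQ:\langle Q,CX\rangle=0\ \text{for all}\ C\in\cL\}.$$
A matrix $Z$ with electric columns always lies in $\cQ$. It lies in $\cF$ if and only if $\langle Z,\dot RX\rangle=0$ for all $\dot R\in\cR$.

Let $dX(C)$ be the derivative of $X(K)$ in the direction $C\in\cL$, and let $\delta C$ be its component in $\cQ$. Differentiating $KX+MX\Lambda=0$ gives $[Q,\delta C]=-\langle Q,CX\rangle$ for $Q\in\cQ$. So $\cF$ is the orthogonal complement of $\delta\cL$ in $\cQ$ with respect to $[\cdot,\cdot]$, and
\begin{equation}\label{eq-split}
\R^{n\times k}=\cU\oplus\delta\cL\oplus\cF.
\end{equation}

Define a self-adjoint operator $T$ on $\cQ$ by $[Q',TQ]=\langle Q',BQ\rangle$. The matrix $\cP TQ-BQ$ is orthogonal to both $\cQ$ and $\cU$, so
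\begin{equation}\label{eq-T}
\cP TQ=BQ.
\end{equation}
For each $C\in\cL$ there is a tangent vector $(C,\dot B)$ of $\cE$, and it satisfies $\dot BX+B\,\delta C=0$. For $Q\in\cF$ this gives
$$[\delta C,TQ]=\langle B\,\delta C,Q\rangle=-\langle\dot BX,Q\rangle=0.$$
Thus $T\cF\subset\cF$, and there is an orthogonal decomposition
$$\cF=\cF_0\oplus\cF_1\oplus\cdots\oplus\cF_r.$$
Here $\cF_0=\cF\cap\ker T$, and $\cF_1,\ldots,\cF_r$ are the eigenspaces of the distinct nonzero eigenvalues $\theta_1,\ldots,\theta_r$ of $T|_{\cF}$. We allow $r=0$. For $j\geq1$ put
$$A_j=K-B/\theta_j,\qquad \cZ_j=\cZ(R(A_j)),\qquad d_j=\dim\cZ_j.$$
By (\ref{eq-T}) and the definition of $\cZ_j$,
\begin{equation}\label{eq-rel}
B\cF_0=0,\qquad A_jQ+MQ\Lambda=0\quad(Q\in\cF_j),\qquad Bz=\theta_jKz\quad(z\in\cZ_j).
\end{equation}
In particular, $T$ acts on $\cZ_j^k$ as multiplication by $\theta_j$. Hence $\cF\cap\cZ_j^k\subset\cF_j$, and the sum $\cZ_*=\cZ_1\oplus\cdots\oplus\cZ_r$ is direct.

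All these objects are semialgebraic in $(K,B)$. So there is a nonempty open set $\cE_0\subset\cE$ with the following properties. The numbers $r$, $d_j$, $\dim\cF_j$ and the rank of $B$ are constant on it. The $\theta_j$ and $\cF_j$ vary smoothly on it. Each map $(K,B)\mapsto R(A_j)$ has constant rank on it. Fix $e=(K,B)\in\cE_0$ and put $R=R(K)$. The $j$th of these maps sends a small neighbourhood of $e$ onto a submanifold $\cB_j\subset\cR$. Let $\Tan\cB_j$ be its tangent space at $R(A_j)$, and put
$$\cT_j=\{\dot R\in\cR:z^T\dot RX=0\ \text{for all}\ z\in\cZ_j\}.$$

\medskip
\emph{Step 2. For $j=1,\ldots,r$ we have}
\begin{equation}\label{eq-key}
\cF_j\subset\cZ_j^k,\qquad \cT_j=\Tan\cB_j\oplus\R\,R(B).
\end{equation}
For $(K,B)$ near $e$ and $Q\in\cF_j$, consider the triple $(A_j,\Lambda,X+Q)$ with its columns normalized. By (\ref{eq-rel}) this defines a map $\Xi$ into $\cI$ from a manifold of dimension $N+\sigma+\dim\cF_j$. At $Q=0$ its derivative is
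$$(\dot K,\dot B,\dot Q)\mapsto\bigl(\dot A_j,\ \dot\Lambda,\ dX(\dot K)+\dot Q\bigr),\qquad \dot Q\in\cF_j.$$
Suppose that this vanishes. By (\ref{eq-split}), $\dot Q=0$ and $dX(\dot K)=0$, so $\dot B\in\cS(X)$. From $\dot A_j=0$ we get $\dot K\in\dot B/\theta_j+\R B$. The kernel therefore has dimension at most $\sigma+1$, and the image of $\Xi$ has dimension at least $N-1+\dim\cF_j$. The electric rows of the triples in the image lie in $\cB_j$. So Lemma \ref{lem-dim}(a) bounds the same dimension above by $\dim\cB_j+N_u+kd_j$. Hence
\begin{equation}\label{eq-low}
\dim\cB_j\geq N_\phi-1-kd_j+\dim\cF_j.
\end{equation}

Suppose that $d_j=0$. Then $\cB_j$ is open in $\cR$ by (\ref{eq-low}), so the dielectric block of $A_j$ is nonsingular on some open subset of $\cE_0$. Over that subset the image of $\Xi$ still has dimension at least $N$. But a nonzero column $q_i$ of a matrix in $\cF_j$ is a null vector of $\lambda_iM+A_j$ independent of $x_i$. This contradicts Lemma \ref{lem-dim}(b). So $d_j\geq1$.

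Differentiating $R(A_j)X=0$ and multiplying on the left by $z^T$, with $z\in\cZ_j$, shows that $\Tan\cB_j\subset\cT_j$. Differentiating $A_jz=0$ in the same way shows that $z^T\dot Rz=0$ for all $\dot R\in\Tan\cB_j$. On the other hand $R(B)\in\cT_j$, and $z^TBz=\theta_jz^TK_\phi z\neq0$ for nonzero $z\in\cZ_j$. Thus $R(B)\notin\Tan\cB_j$.

The space $\cT_j$ is cut out by the functionals $\dot R\mapsto\langle Z,\dot RX\rangle$ with $Z\in\cZ_j^k$. Such a functional is zero exactly when $Z\in\cF$. Therefore
\begin{equation}\label{eq-up}
\dim\cB_j\leq\dim\cT_j-1=N_\phi-1-kd_j+\dim(\cF\cap\cZ_j^k).
\end{equation}
Since $\cF\cap\cZ_j^k\subset\cF_j$, comparison of (\ref{eq-low}) with (\ref{eq-up}) shows that these two spaces coincide and that both inequalities are equalities. This proves (\ref{eq-key}).

\medskip
\emph{Step 3. A manifold of static responses which carry an update.} Let $\cM_1$ be the set of $(e',R',t)\in\cE_0\times\cR\times\R^r$, where $e'=(K',B')$, which are near $(e,R,(1/\theta_j)_j)$ and satisfy
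\begin{equation}\label{eq-M1}
R'-t_jR(B')\in\cB_j,\qquad j=1,\ldots,r.
\end{equation}
These conditions are transversal already in the variables $(R',t)$. By (\ref{eq-key}), it suffices to check that $\cR\to\bigoplus_j\cR/\cT_j$ is onto, that is, that the annihilators of the $\cT_j$ are independent. Suppose that the functionals defined by matrices $Z_j\in\cZ_j^k$ add up to zero. Then $\sum Z_j\in\cF$. Since $T\cF\subset\cF$ and $TZ_j=\theta_jZ_j$ with distinct $\theta_j$, each $Z_j$ lies in $\cF$. So each functional is zero, as required.

Thus $\cM_1$ is a manifold. On its tangent vectors with $\dot e=0$, the component $\dot R$ takes every value in $\cT=\bigcap_j\cT_j$, where $\cT=\cR$ if $r=0$.

Let $\cM_2$ be the vector bundle over $\cM_1$ obtained by adjoining $X'\in(\ker B')^k$. Its base point has $X'=X$. Let $\cM_3\subset\cM_2$ be defined by $R'X'=0$. Some of these equations are automatic. Indeed, the space $\cZ_j'=\cZ(R'-t_jR(B'))$ has dimension $d_j$ by (\ref{eq-M1}), so it varies continuously, and
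$$z^TR'X'=t_jz^TB'X'=0\qquad(z\in\cZ_j').$$
Let $\Pi$ be the orthogonal projector of $\R^{n_\phi}$ onto $\cZ_*^\perp$. Near the base point, $\Pi$ is injective on $(\bigoplus_j\cZ_j')^\perp$. So $\cM_3$ is defined there by $\Pi R'X'=0$.

We claim that the derivative $\Pi(\dot RX+R\dot X)$ maps the pairs $\dot R\in\cT$, $\dot X\in(\ker B)^k$ onto $(\cZ_*^\perp)^k$. Let $Z\in(\cZ_*^\perp)^k$ be orthogonal to all its values. The functional $\dot R\mapsto\langle Z,\dot RX\rangle$ vanishes on $\cT$, so it is also defined by some matrix in $\cZ_*^k$. Hence $Z\in\cF+\cZ_*^k$, and this space equals $\cF_0+\cZ_*^k$ by (\ref{eq-key}). Write $Z=Z'+Z''$ with $Z'\in\cF_0$ and $Z''\in\cZ_*^k$. Then $Z'$ has electric columns. By (\ref{eq-rel}), $BZ'=0$ and $\langle Z'',KZ'\rangle=0$. Taking $\dot R=0$ and $\dot X=Z'$ gives
$$0=\langle Z,KZ'\rangle=\langle Z',K_\phi Z'\rangle.$$
So $Z'=0$. Then $Z$ lies in both $\cZ_*^k$ and $(\cZ_*^\perp)^k$, and $Z=0$. This proves the claim. Hence $\cM_3$ is a manifold near the base point, and every tangent vector of $\cM_2$ with $\dot RX+R\dot X=0$ is tangent to $\cM_3$.

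\medskip
\emph{Step 4. Every nearby static response occurs.} Let $\cY$ be the set of $(R',X')\in\cR\times\R^{n\times k}$ near $(R,X)$ with $R'X'=0$. It is a manifold, parametrized by $R'$ and the mechanical part $Y$ of $X'$ through $X'=WY$. We claim that the projection $\cM_3\to\cY$ is a submersion at the base point.

Let $\dot RX+R\dot X=0$. For all $e'$ near $e$, the point $\bigl(e',R(K'),(1/\theta_j(e'))_j,X(K')\bigr)$ lies in $\cM_3$. So each vector $(R(C),dX(C))$ with $C\in\cL$ is the image of a tangent vector. After subtracting one of them, we may assume by (\ref{eq-split}) that $\dot X=XS+Q$ with $Q\in\cF$. Any $Z\in\cF_j$ with $j\geq1$ has electric columns by (\ref{eq-key}), so
$$[Z,Q]=\langle Z,R\dot X\rangle=-\langle Z,\dot RX\rangle=0.$$
Hence $Q\in\cF_0$ and $B\dot X=0$. For $z\in\cZ_j$ we now get
$$z^T\dot RX=-z^TK\dot X=-z^TB\dot X/\theta_j=0,$$
so $\dot R\in\cT$. By Step 3, $(\dot R,\dot X)$ is the image of a tangent vector of $\cM_3$ with $\dot e=0$. The claim follows.

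A submersion has a local section through the base point. We thus obtain a continuous function $(R',X')\mapsto B'\in\cS(X')$ on a neighbourhood of $(R,X)$ in $\cY$, with the value $B$ at $(R,X)$.

Finally, keep $K$ fixed. The matrices $B$ with $(K,B)\in\cE_0$ form a nonempty open subset of $\cS(X)$, so they include a basis. Apply the construction to each member of this basis. The $\sigma$ resulting functions remain linearly independent near $(R,X)$. So $\dim\cS(WY)\geq\sigma$ on an open set of pairs $(R',Y)$. The minimum in (\ref{eq-sk}) is attained on a dense set, and therefore $s_k\geq\sigma$.
\end{proof}

The numbers $s_k$ do not increase with $k$, and $s_0=N>s_{n_u}$. The last one, $s_{n_u}$, counts the updates which change no eigenpair at all. It is zero if $n_\phi=0$, but it may be positive otherwise; compare the free dielectric block in the spectral decomposition of \cite{Zhao}. Define
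\begin{equation}\label{eq-kappa}
\kappa=\kappa(G,V_\phi)=\max\{k:\ 0\leq k<n_u,\ s_k>s_{n_u}\}.
\end{equation}

\begin{thm}\label{thm-solve}
Let $G$ be connected, let $M_u$ be positive definite and let $K\in\cL(G)$ be generic. Choose any $k<n_u$ finite eigenpairs, and any other finite eigenvalue $\lambda_j$.

{\rm(a)} If $k>\kappa$, every $\widetilde K\in\cL(G)$ for which $\lambda M+\widetilde K$ keeps these $k$ eigenpairs keeps all finite eigenpairs.

{\rm(b)} If $k\leq\kappa$, then $\lambda_j$ can be moved to any sufficiently close real value by some $\widetilde K\in\cL(G)$ which keeps these $k$ eigenpairs.

In particular, the CEEP with $\widetilde M=M$ is solvable if and only if $k\leq\kappa$.
\end{thm}

\begin{proof}
The updates which keep all finite eigenpairs form the space $\cS(W)\subset\cS(X)$. By Theorem \ref{thm-main} the two spaces have dimensions $s_{n_u}$ and $s_k$. This proves (a).

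Normalize $x_j^TMx_j=1$. Along $K+tB$ the derivative of $\lambda_j$ is $-x_j^TBx_j$. So for (b) it suffices to find $B\in\cS(X)$ with $x_j^TBx_j\neq0$. Apply Lemma \ref{lem-uniform} to the map $B\mapsto(BX,x_j^TBx_j)$. Such a $B$ exists either for all generic $K$ and all choices of the eigenpairs, or for none of them.

Suppose the latter. Take a generic $K$ with $K_\phi$ positive definite, and any $B\in\cS(X)$. For small $t$ the matrix $K+tB$ is generic and has the same $k$ eigenpairs, so none of its finite eigenvalues depends on $t$. With $F=R(B)W$, its condensed matrix (\ref{eq-W}) is
$$\widehat K(t)=\widehat K+tW^TBW-t^2F^T(K_\phi+tB_\phi)^{-1}F.$$
The trace of $M_u^{-1}\widehat K(t)$ is constant, and its $t^2$ coefficient gives $F=0$. The trace of $(M_u^{-1}\widehat K(t))^2$ is constant too, and its $t^2$ coefficient then gives $W^TBW=0$. Together these say that $BW=0$. Thus $\cS(X)=\cS(W)$, contrary to $s_k>s_{n_u}$.
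\end{proof}

Part (b) prescribes one eigenvalue; the other eigenvalues outside the kept set may move with it.

The number $s_k$ has a classical meaning when each potential is coupled to many displacements, as it is for an electrode covering a patch. Place the vertices of $G$ at points $p_v\in\R^d$. A \emph{self-stress} is a weighting $\omega$ of the edges such that $\sum_w\omega_{vw}(p_w-p_v)=0$ at every vertex $v$. For generic points the self-stresses form a space of dimension $|E(G)|-r_d(G)$, where $r_d(G)$ is the rank of $G$ in the generic $d$-dimensional rigidity matroid \cite{AsimowRoth}, and $r_0(G)=0$.

\begin{thm}\label{thm-rigid}
Under the assumptions of Theorem \ref{thm-main}, suppose that every electric vertex has at least $k$ mechanical neighbours in $G$. Then
$$\dim\cS(X)=|E(G)|-r_{k-1}(G).$$
\end{thm}

\begin{proof}
Let $X'\in\R^{n\times k}$ be generic. Each electric row of $X'$ is a linear combination of the rows at $k$ of its mechanical neighbours. So $X'=W(K')Y$ for some $K'\in\cL$ with $K'_\phi=I$. Hence $s_k=\dim\cS(X')$.

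Congruence by a nonsingular diagonal matrix preserves $\cL$. We may therefore scale the rows of $X'$ to the form $(1,p_v^T)$ with generic $p_v\in\R^{k-1}$. The first column of $BX'=0$ then determines the diagonal of $B$. The other columns say that the off-diagonal entries of $B$ form a self-stress. Now apply Theorem \ref{thm-main}.
\end{proof}

In particular, for $n_\phi=0$ the number $\kappa$ is the least dimension in which a generic framework on $G$ has no nonzero self-stress. Thus $\kappa=1$ for a tree with at least one edge, which recovers the tridiagonal case, and $\kappa\leq3$ for a planar graph by Gluck's theorem \cite{Gluck}. The number $\kappa+1$ is then the graph invariant known in matrix completion as the generic completion rank; see \cite{GrossSullivant} for its relation to rigidity.

The fixed mass results are summarized in Algorithm 1. In exact arithmetic, and for data as in Theorem \ref{thm-solve}, it is correct with probability one.

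\begin{algorithm}[h]
\caption{Decide and solve the CEEP with fixed mass.}
\hspace*{0.02in}{\bf Input:} $G$, $V_\phi$, $M_u$, $K$, the $k$ eigenvectors $X$, and an eigenpair $(\lambda_j,x_j)$ to be moved, with $x_j^TMx_j=1$.\\
\hspace*{0.02in}{\bf Output:} $\widetilde K$, or the statement that there is no solution.
\begin{algorithmic}[1]
\State Draw $K'\in\cL$ and $Y\in\R^{n_u\times k}$ with independent Gaussian free entries.
\State Compute $s_k=\dim\cS(W(K')Y)$ and $s_{n_u}=\dim\cS(W(K'))$. If they are equal, stop: there is no solution.
\State Solve the linear system $BX=0$, $x_j^TBx_j=1$ for $B\in\cL$.
\State Return $\widetilde K=K+tB$ for a small $t\neq0$. It moves $\lambda_j$ to $\lambda_j-t+O(t^2)$.
\end{algorithmic}
\end{algorithm}

Steps 1 and 2 use neither the entries of the model nor its eigenvectors. So solvability can be decided from the mesh alone.

\section{Examples}

The following examples illustrate the theorems. All of them are worked out exactly.

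\begin{exa}\label{exa-brick}
Consider a cubic mesh of eight-node bricks with $\nu$ nodes, and with three displacements and one potential at each node. Unknowns are adjacent when their nodes lie in a common element.
\end{exa}

A node shares an element with at most $27$ nodes, itself included. A row therefore has at most $108$ stiffness entries and $81$ mass entries, so $\rho\leq189$. Take any indecomposable model on this mesh with $\widehat K$ positive definite, and add generic, arbitrarily small point masses. By Theorem \ref{thm-joint}, an update of $M$ and $K$ which respects the mesh and moves an eigenvalue keeps at most $187$ of the $3\nu$ finite eigenpairs.

This is the right order of magnitude. For large cubes $N=(218+o(1))\nu$, and $s_k\geq N-4k\nu$. A matrix $B$ with $BW=0$ is determined by its dielectric block, so $s_{n_u}\leq14\nu$. Hence $\kappa\geq50$ for all large cubes. Since $\kappa$ does not depend on $M_u$, we may also apply Theorem \ref{thm-joint} with a diagonal mass matrix, for which $\rho\leq109$. This gives $\kappa\leq107$.

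\begin{exa}\label{exa-tree}
Let $n_\phi=0$, let the mass matrices be diagonal, and let $G$ be a tree of maximum degree $\Delta\geq1$. Then $\rho=\Delta+2$. Let $K\in\cL(G)$ be generic.
\end{exa}

Take a vertex $v$ of degree $\Delta$. For $l=1,\ldots,\Delta$, multiply by $c_l$ all entries of $M$ and $K$ which have an index in the $l$th component of $G-v$. Choose the two diagonal entries at $v$ freely. Every row other than $v$ is only rescaled, so it still annihilates every eigenpair. Row $v$ becomes an arbitrary admissible row $a^T+\lambda\mu e_v^T$.

Keeping $\rho-2$ eigenpairs leaves a space of such rows of dimension at least two. A row annihilates all eigenpairs only if $a^T=\mu e_v^TM^{-1}K$, which defines a space of dimension one. So there are arbitrarily small updates which keep $\rho-2$ eigenpairs but not all of them. The number $\rho-1$ in Theorem \ref{thm-joint} therefore cannot be lowered in general. With the mass fixed, by contrast, $\kappa=1$ on every such tree.

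\begin{exa}\label{exa-sub}
Take $m\geq3$ mechanical vertices with no edges between them. Join each pair $a<b$ through an electric vertex of its own, adjacent only to $a$ and $b$. Let $K\in\cL(G)$ be generic.
\end{exa}

Let $w_{ab}$ be the column of $K$ at the electric vertex between $a$ and $b$. It has three nonzero entries, and $w_{ab}^Tx=0$ for every finite eigenvector $x$. Let $x_1,\ldots,x_m$ be $M$-orthonormal finite eigenvectors, in any order. Put $y=Mx_m$ and
$$B=yy^T-\sum_{a<b}\frac{y(a)\,y(b)}{w_{ab}(a)\,w_{ab}(b)}\,w_{ab}w_{ab}^T.$$
The entries of $B$ between distinct mechanical vertices cancel, so $B\in\cL(G)$. Moreover $Bx_i=0$ for $i<m$, and $Bx_m=Mx_m$. For small $t$, the update $K+tB$ thus replaces $\lambda_m$ by $\lambda_m-t$ with no spillover, and $\kappa=m-1$.

Now give mass to every vertex of the same graph. In a generic plane framework, a self-stress vanishes on both edges at a vertex of degree two, and hence on all of $G$. Since $G$ has a cycle, Theorem \ref{thm-rigid} gives $\kappa=2$. So the massless unknowns can raise $\kappa$ by any amount, and the assumption on the electric vertices in Theorem \ref{thm-rigid} cannot be dropped. Theorem \ref{thm-main} covers both cases.

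\end{document}
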